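\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\pto}{\xrightarrow{P}}

\begin{document}

\title[Consistency for copy number states]{A short consistency proof for the empirical Bayes estimator of copy number states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Wang, Wu and Xi estimate copy number states by a Gaussian mixture in which each mean has a prior with shrinking variance. Their main theorem says that, as the bin length grows, the existing states are recovered with the correct labels, while each absent state loses its weight and returns to its prior mean. We prove this theorem in less than a page, plus two elementary lemmas, by comparing the estimator with just two other parameter values. The proof needs no partition of the parameter space, no likelihood ratio theory for mixtures and no bounds on the means or variances. We also apply the argument to growing sample size. There the published statements about absent states fail when the prior variance shrinks too slowly, and we prove corrected versions.
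\end{abstract}

\maketitle

\section{Introduction}

An association study of copy number variation (CNV) asks whether a copy number (CN) state is more frequent among cases than among controls. Wang et al.\ \cite{Wang} fit a five-component Gaussian mixture to each group and compare the fitted proportions. This comparison is meaningful only if component $k$ describes state $k$ in both groups, including in bins where some states do not occur. They therefore give each component mean its own Gaussian prior and prove that the resulting estimator is consistent. Their main result \cite[Theorem 2.3]{Wang} treats a fixed sample and a growing bin, and three companion results \cite[Theorems 2.4, 2.5 and 2.7]{Wang} let the sample size grow.

Earlier arguments of this kind fall into two groups. In the first, the dimension of an observation is fixed. Redner \cite{Redner} extended the method of Wald \cite{Wald} to show that the maximum likelihood estimator approaches the set of parameters giving the true density. This does not determine the labels or the superfluous components. Dacunha-Castelle and Gassiat \cite{DG} found the limit of the overfitted likelihood ratio, and Keribin \cite{Keribin} obtained consistent order selection, both under substantial regularity conditions. Chen et al.\ \cite{CCK} used a bound on the likelihood ratio to bound a penalty, a device that we also use.

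In the second group, each individual is measured many times. Bonhomme and Manresa \cite{BM} and Dzemski and Okui \cite[Lemma 1]{DO} compare the least squares criterion at the estimator and at the truth, and deduce that every true group centre is close to a fitted one. This is the closest precedent for our first step, but it identifies the groups only up to permutation. The only proof of \cite[Theorem 2.3]{Wang} that we know is the original one. It treats the presence and the absence of states separately, divides the parameter space into three regions in each case, subdivides several of them, and runs through 29 numbered displays.

In this paper we keep the insight of \cite{Wang} that the prior should be weaker than the signal and stronger than the noise, and we express it in a single inequality, (\ref{key}) below. Divided by the bin length, this inequality shows that every existing state is fitted. Divided by the prior precision, it fixes the labels and the absent states. One more comparison gives the proportions. Section 2 states the results, and the complete proof of the main theorem consists of Sections \ref{pfmain}--\ref{pfmatch}. The rest of the Appendix concerns only the companion results.

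\section{Methods}

\subsection{Model formulation}

Consider $n$ samples, a bin of length $p$, and $K$ states; in \cite{Wang}, $K=5$ and $n=N_1$. For a mean and variance $\xi=(\mu,v)\in H=\R\times(0,\infty)$, let $f(\cdot|\xi)$ be the density of $N(\mu\mathbf 1_p,v\mathbf I_p)$. Sample $i$ has an unobserved state $z_i$. Given the states, the observations are independent and
\[
\X_i\sim f(\cdot|\xi^*_{z_i}),\qquad i=1,\dots,n.
\]
Until Section \ref{growing} the states are held fixed. Let $n_k$ be the number of samples in state $k$, let $\alpha_k^*=n_k/n$, and let $K^*=\{k:\alpha^*_k>0\}$ be the set of existing states.

The fitted parameter is $\theta=(\bxi,\alpha)\in\Theta=\Xi\times\Delta$, where $\bxi=(\xi_1,\dots,\xi_K)$ ranges over a set $\Xi\subseteq H^K$ and $\Delta$ is the probability simplex. The mixture density and the log-likelihood are
\[
h(\mathbf x|\theta)=\sum_{k=1}^K\alpha_kf(\mathbf x|\xi_k),\qquad F(\theta)=\sum_{i=1}^n\log h(\X_i|\theta).
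\]

\subsection{The prior for the means}

Give $\mu_k$ the prior $N(\tau_k,1/m)$, where $\tau_1<\dots<\tau_K$. The estimator $\hat\theta$ is any measurable maximizer over $\Theta$ of
\[
L(\theta)=F(\theta)-\frac m2S(\theta),\qquad S(\theta)=\sum_{k=1}^K(\mu_k-\tau_k)^2 .
\]
Up to a constant, $L$ is the logarithm of \cite[(2)]{Wang}. A maximizer exists when $\Xi$ is compact. We assume throughout that each existing mean is nearest to its own prior mean:
\begin{equation}\label{near}
|\mu_k^*-\tau_k|<|\mu_k^*-\tau_j|\qquad\text{for }k\in K^*,\ j\ne k.
\end{equation}
By the triangle inequality, this follows from the assumption $|\mu_k^*-\tau_k|<\zeta<\min_j(\tau_{j+1}-\tau_j)/2$ of \cite{Wang}.

For $k\notin K^*$ put $\mu_k^*=\tau_k$. Then (\ref{near}) holds for every $k$, so $\mu_1^*,\dots,\mu_K^*$ are distinct. We assume that $\theta^*=(\bxi^*,\alpha^*)$ belongs to $\Theta$ for some choice of the variances of the absent states.

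These conventions are those of the original proof. It too lets the proportions vary freely, compares the estimator with $\theta^*$, and takes the prior precision to be unbounded and of smaller order than $p$.

\subsection{Consistency as the bin grows}

We need two lemmas. For $a=(\mu_0,v_0)$ and $b=(\mu,v)$ in $H$, the Kullback--Leibler divergence between the corresponding univariate normal laws is
\begin{equation}\label{KL}
D(a,b)=\frac12\Big[\frac{(\mu-\mu_0)^2}{v}+\Big(\frac{v_0}{v}-1-\log\frac{v_0}{v}\Big)\Big]\ \ge\ \frac12\log\Big(1+\frac{(\mu-\mu_0)^2}{v_0}\Big).
\end{equation}
The lower bound is the minimum over $v$, attained at $v=v_0+(\mu-\mu_0)^2$. The first lemma collects classical facts about a single normal sample.

\begin{lemma}\label{gauss}
Let $\X\sim f(\cdot|a)$ with $p\ge2$, and let $T=(\bar X,s^2)$ be the mean and variance (with divisor $p$) of its coordinates. Then
\begin{itemize}
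\item[(a)] $f(\X|b)=f(\X|T)\,e^{-pD(T,b)}$ for all $b\in H$;
\item[(b)] as $p\to\infty$, $T\pto a$ and $pD(T,a)=O_P(1)$;
\item[(c)] for random $b_p\in H$, we have $D(T,b_p)\pto0$ if and only if $b_p\pto a$.
\end{itemize}
\end{lemma}

The second lemma says that the correct labelling is the cheapest way to fit all existing states.

\begin{lemma}\label{match}
Suppose a sequence of random parameters $\hat\theta$ satisfies
\begin{align}
\min_j|\hat\xi_j-\xi_k^*|&=o_P(1)\qquad\text{for every }k\in K^*,\label{cover}\\
S(\hat\theta)&\le S(\theta^*)+o_P(1).\label{cost}
\end{align}
Then $\hat\xi_k\pto\xi_k^*$ for $k\in K^*$, and $\hat\mu_k\pto\tau_k$ for $k\notin K^*$.
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $n$ be fixed, and let $p\to\infty$, $m\to\infty$ and $m/p\to0$. Then
\begin{itemize}
\item[(a)] for every existing state $k$, $(\hat\mu_k,\hat v_k,\hat\alpha_k)\pto(\mu_k^*,v_k^*,\alpha_k^*)$;
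\item[(b)] for every absent state $k$, $\hat\alpha_k\pto0$ and $\hat\mu_k\pto\tau_k$.
\end{itemize}
\end{theorem}

This contains both parts of \cite[Theorem 2.3]{Wang}. The set $\Xi$ need not be closed or bounded, and the variances need not be bounded away from zero.

\subsection{Consistency as the sample grows}\label{growing}

Now let $z_1,z_2,\dots$ be independent with a fixed law $\alpha^*$, whose support is $K^*$. Thus $n_k/n\pto\alpha_k^*$. Write
\[
\Lambda=\sup_{\theta\in\Theta}F(\theta)-F(\theta^*)
\]
for the largest gain in log-likelihood over the truth. Lemma \ref{match} applies in this setting too.

\begin{theorem}\label{large}
Let $\Xi$ be compact and $n\to\infty$, with $p$ either fixed or tending to infinity, and let $0<m=o(np)$. The conclusions of Theorem \ref{main} hold in each of the following cases:
\begin{itemize}
\item[(a)] all states exist and $\Xi$ is invariant under permutations of the states;
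\item[(b)] $\Lambda=o_P(m)$, which is true whenever $m/\log(np)\to\infty$.
\end{itemize}
For fixed $p$, the same holds when each coordinate has its own mean and variance, each coordinate of the $k$-th mean has prior $N(\tau_k,1/m)$, and (\ref{near}) holds in each coordinate.
\end{theorem}

Part (a) gives the assertions of \cite[Theorems 2.4, 2.5 and 2.7]{Wang} when all states exist, without their restriction $n/e^p\to0$. When some state is absent, those theorems allow $m$ to diverge arbitrarily slowly. In that generality they are false, so some lower bound on $m$ is needed in (b).

\begin{proposition}\label{counter}
Take the prior means $(-1.3,-0.5,0,0.4,0.73)$ of \cite{Wang}, and let $\xi_k^*=(\tau_k,1)$ and $\Xi=([-2,2]\times[\frac12,2])^5$. In each of the following cases there is an increasing $m\to\infty$ with $m=o(n)$ for which the conclusions of Theorem \ref{main} do not all hold as $n\to\infty$:
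\begin{itemize}
\item[(a)] $p=n$ and $\alpha^*=(0,0,1,0,0)$;
\item[(b)] $p=1$ and $\alpha^*=(\frac14,\frac14,0,\frac14,\frac14)$.
\end{itemize}
\end{proposition}

The original proofs treat the gain from overfitting as $O_P(1)$; see \cite[(54), (59)]{Wang}. In both examples it diverges. Case (a) is the phenomenon found by Hartigan \cite{Hartigan} and quantified by Liu and Shao \cite{LS}. Case (b) uses the infinite Fisher information of normal mixtures with unequal variances \cite{CL}; Liu et al.\ \cite{LPS} proved a related divergence for gamma mixtures.

\section{Discussion}

Theorem \ref{main} rests on three scales. Failing to fit an existing state costs order $p$. Misplacing a label or an unused mean costs order $m$. Overfitting gains only $O_P(1)$, because no mixture fits a sample better than that sample's own mean and variance do. This last bound holds for all parameters at once, which is why no case analysis is needed.

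For growing samples with absent states, our result is not sharp. We show that $m/\log(np)\to\infty$ suffices and that $m\to\infty$ does not, but we do not determine the threshold. Like the theorems of \cite{Wang}, all results here concern a global maximizer, which the EM algorithm is not guaranteed to find.

\section{Appendix}

\subsection{Proof of theorem \ref{main}}\label{pfmain}

\begin{proof}
Let $T_i$ be the mean and variance of the coordinates of $\X_i$, and put $D_{ik}=D(T_i,\hat\xi_k)$.

We first compare $\hat\theta$ with $\theta^*$. A mixture is at most its largest component density and at least any one of its weighted terms. So Lemma \ref{gauss}(a) gives
\begin{align*}
\log h(\X_i|\hat\theta)&\le\log f(\X_i|T_i)-p\min_kD_{ik},\\
\log h(\X_i|\theta^*)&\ge\log f(\X_i|T_i)-pD(T_i,\xi_{z_i}^*)+\log\alpha_{z_i}^*.
\end{align*}
The last two terms are $O_P(1)$ by Lemma \ref{gauss}(b). Summing over $i$ and using $L(\hat\theta)\ge L(\theta^*)$, we obtain
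\begin{equation}\label{key}
p\sum_{i=1}^n\min_kD_{ik}+\frac m2S(\hat\theta)\ \le\ \frac m2S(\theta^*)+O_P(1).
\end{equation}
All terms on the left are nonnegative. Division by $p$ gives $\min_kD_{ik}\pto0$ for each $i$, and hence (\ref{cover}) by Lemma \ref{gauss}(c). Division by $m$ gives (\ref{cost}). Lemma \ref{match} now yields all the assertions about means and variances.

It follows that $D_{iz_i}\pto0$. For $k\ne z_i$, the lower bound (\ref{KL}) on $D_{ik}$ has a positive limit, because $\hat\mu_k\pto\mu_k^*\ne\mu_{z_i}^*$. Therefore
\[
\delta:=\max_i\max_{k\ne z_i}\frac{f(\X_i|\hat\xi_k)}{f(\X_i|\hat\xi_{z_i})}=\max_i\max_{k\ne z_i}e^{-p(D_{ik}-D_{iz_i})}\pto0.
\]

We next compare $\hat\theta$ with $(\hat\bxi,\alpha^*)$. The two have the same value of $S$, so
\begin{equation}\label{second}
\prod_{i=1}^n(\hat\alpha_{z_i}+\delta)\ \ge\ \prod_{i=1}^n\frac{h(\X_i|\hat\theta)}{f(\X_i|\hat\xi_{z_i})}\ \ge\ \prod_{i=1}^n\frac{h(\X_i|\hat\bxi,\alpha^*)}{f(\X_i|\hat\xi_{z_i})}\ \ge\ \prod_{i=1}^n\alpha_{z_i}^*.
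\end{equation}
Put $Q(\alpha)=\prod_{k\in K^*}(\alpha_k/\alpha_k^*)^{\alpha_k^*}$. Taking $n$-th roots in (\ref{second}) gives $Q(\hat\alpha)\ge1-o_P(1)$. By the weighted arithmetic--geometric mean inequality, $Q(\alpha)\le\sum_{k\in K^*}\alpha_k\le1$, and $Q(\alpha)=1$ only at $\alpha=\alpha^*$. Since $Q$ is continuous on the compact simplex, $\hat\alpha\pto\alpha^*$.
\end{proof}

\subsection{Proof of lemma \ref{gauss}}

\begin{proof}
Part (a) follows from $\sum_t(X_t-\mu)^2=p[s^2+(\bar X-\mu)^2]$. For (b), the central limit theorem gives $T-a=O_P(p^{-1/2})$, and $u-1-\log u=O((u-1)^2)$ near $u=1$. In (c), the ``if'' part is continuity. Conversely, if $D(T,b_p)\pto0$ with $b_p=(\mu,v)$, both nonnegative summands in (\ref{KL}) tend to zero. The second forces $s^2/v\pto1$, and then the first forces $\mu-\bar X\pto0$.
\end{proof}

\subsection{Proof of lemma \ref{match}}\label{pfmatch}

\begin{proof}
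For $k\in K^*$, let $j(k)$ attain the minimum in (\ref{cover}). The $\mu_k^*$ are distinct, so $k\mapsto j(k)$ is injective with probability tending to one. On that event,
\[
S(\hat\theta)-S(\theta^*)=\sum_{k\in K^*}\big[(\mu_k^*-\tau_{j(k)})^2-(\mu_k^*-\tau_k)^2\big]+\sum_{l\notin j(K^*)}(\hat\mu_l-\tau_l)^2+o_P(1).
\]
Each bracket is zero if $j(k)=k$, and by (\ref{near}) it is at least a fixed positive constant otherwise. Hence (\ref{cost}) forces $j(k)=k$ for all $k\in K^*$ with probability tending to one, and forces the last sum to be $o_P(1)$.
\end{proof}

\subsection{Proof of theorem \ref{large}}

The two remaining proofs use three standard results. In (F2) and (F3), the $\X_i$ are i.i.d.\ and $t$ ranges over a compact subset of a Euclidean space.
\begin{itemize}
\item[(F1)] A finite mixture of nonsingular multivariate normal laws determines its mixing measure \cite{YS}.
\item[(F2)] If $g_t(\mathbf x)$ is continuous in $t$ and $E\sup_t|g_t(\X_1)|<\infty$, then $n^{-1}\sum_ig_t(\X_i)\to Eg_t(\X_1)$ uniformly in $t$, almost surely \cite[Example 19.8]{vdV}.
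\item[(F3)] If the $g_t(\X_1)$ are centred and square integrable, and $|g_s-g_t|\le|s-t|G$ with $EG(\X_1)^2<\infty$, then $\sup_t|\sum_ig_t(\X_i)|=O_P(\sqrt n)$ \cite[Example 19.7]{vdV}.
\end{itemize}
The letters $c,C$ denote positive constants independent of $n$ and $p$.

\begin{proof}
Fix a compact rectangle $B\subset H$ with $\Xi\subseteq B^K$. We verify (\ref{cover}) and (\ref{cost}), and then treat the proportions.

\emph{Condition (\ref{cover}).} We have $F(\hat\theta)\ge F(\theta^*)-mS(\theta^*)/2=F(\theta^*)-o(np)$. If $p$ is fixed, then $|\log h(\mathbf x|\theta)|\le C(1+|\mathbf x|^2)$ on $\Theta$. By (F2), the Kullback--Leibler divergence from $h(\cdot|\theta^*)$ to $h(\cdot|\hat\theta)$ tends to zero. By continuity, compactness and (F1), the distance from $\hat\theta$ to
\[
\Theta_0=\Big\{\theta\in\Theta:\sum_k\alpha_k\delta_{\xi_k}=\sum_k\alpha_k^*\delta_{\xi_k^*}\Big\}
\]
tends to zero, where $\delta_\xi$ is the point mass at $\xi$. This gives (\ref{cover}).

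If $p\to\infty$, put
\[
U_i=\sup_{\xi\in B}\Big|\log\frac{f(\X_i|\xi)}{f(\X_i|\xi_{z_i}^*)}+pD(\xi_{z_i}^*,\xi)\Big|.
\]
Given $z_i$, the expression inside is a combination, with bounded coefficients, of the centred versions of $\sum_tX_{it}$ and $\sum_tX_{it}^2$. Hence $EU_i^4\le Cp^2$. Bounding the two mixtures as in Section \ref{pfmain}, we get
\[
p\sum_{k\in K^*}n_k\min_jD(\xi_k^*,\hat\xi_j)\le\sum_{i=1}^n(U_i-\log\alpha_{z_i}^*)+o(np)=o_P(np),
\]
which again gives (\ref{cover}).

\emph{Condition (\ref{cost}).} In case (a), the map $j$ of Section \ref{pfmatch} is a permutation with probability tending to one. Relabelling $\hat\theta$ by $j$ leaves $F$ unchanged, so it cannot decrease $S$. Thus
\[
S(\hat\theta)\le\sum_k(\hat\mu_{j(k)}-\tau_k)^2=S(\theta^*)+o_P(1).
\]
In case (b), $L(\hat\theta)\ge L(\theta^*)$ gives $S(\hat\theta)-S(\theta^*)\le2\Lambda/m=o_P(1)$.

For the sufficient condition in (b), we show that $\Lambda=O_P(\log(np))$. Round each $\xi_k$ to a grid of mesh $1/(np)$ in $B$, and replace $\alpha_k$ by $\alpha_k'=\lceil n\alpha_k\rceil/\sum_l\lceil n\alpha_l\rceil$. The rounded parameter $\theta'$ takes at most $(np)^C$ values, and $\alpha_k\le(1+K/n)\alpha_k'$. Since $|\nabla_\xi\log f(\mathbf x|\xi)|\le C(p+|\mathbf x|^2)$ on $B$,
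\[
\sup_\theta\,[F(\theta)-F(\theta')]\le K+\frac C{np}\sum_{i=1}^n(p+|\X_i|^2)=O_P(1).
\]
For each fixed $\theta'$, the likelihood ratio $e^{F(\theta')-F(\theta^*)}$ has mean one. Markov's inequality, applied to the sum of these ratios, gives $\Lambda\le C\log(np)+O_P(1)$.

\emph{The proportions.} Lemma \ref{match} now gives the limits of the means and variances. If $p$ is fixed, let $\theta^0$ be a point of $\Theta_0$ nearest to $\hat\theta$. Its means converge to the distinct numbers $\mu_k^*$. So, with probability tending to one, only its $k$-th component can equal $\xi_k^*$, and then $\alpha^0=\alpha^*$. Hence $\hat\alpha\pto\alpha^*$.

If $p\to\infty$, then with probability tending to one $D(\xi_l^*,\hat\xi_k)-D(\xi_l^*,\hat\xi_l)\ge2c$ for all $l\in K^*$ and $k\ne l$. On this event,
\[
\frac{h(\X_i|\hat\theta)}{f(\X_i|\hat\xi_{z_i})}\le\hat\alpha_{z_i}+e^{2U_i-2cp}\le(\hat\alpha_{z_i}+e^{-cp})\,e^{(2U_i-cp)_+}\qquad\text{for all }i.
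\]
Also $E(2U_i-cp)_+\le16EU_i^4/(cp)^3\to0$. The last two inequalities of (\ref{second}) still hold. Taking $n$-th roots and using $n_k/n\pto\alpha_k^*$, we get $Q(\hat\alpha)\ge1-o_P(1)$, so $\hat\alpha\pto\alpha^*$ as before.

Finally, in the model with coordinatewise parameters, $S(\theta)=\sum_k|\mu_k-\tau_k\mathbf 1_p|^2$ and (\ref{near}) holds in the Euclidean norm. Lemma \ref{match} and the arguments for fixed $p$ apply with these norms and with $B^p$ in place of $B$.
\end{proof}

\subsection{Proof of proposition \ref{counter}}

\begin{proof}
Write $h^*=h(\cdot|\theta^*)$. For a small fixed $\varepsilon\in(0,0.1]$, let
\[
\mathcal N=\{\theta\in\Theta:\ |\xi_k-\xi_k^*|\le\varepsilon\text{ for }k\in K^*,\ \ |\mu_k-\tau_k|\le\varepsilon\text{ for }k\notin K^*\}.
\]
We shall prove that
\begin{equation}\label{two}
\sup_{\theta\in\mathcal N}F(\theta)-F(\theta^*)=O_P(1)\qquad\text{and}\qquad\Lambda\pto\infty.
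\end{equation}
Given (\ref{two}), let $m$ increase to infinity so slowly that $m=o(n)$ and $\Lambda/m\pto\infty$. Since $S$ is bounded on $\Theta$, we have $F(\hat\theta)-F(\theta^*)\ge\Lambda-Cm\pto\infty$. Hence $P(\hat\theta\in\mathcal N)\to0$, which proves the proposition.

\emph{The bound on $\mathcal N$ in case (a).} By fourth moments, $P(|T_i-(0,1)|>\varepsilon)=O(p^{-2})$. As $n=p$, all $T_i$ are within $\varepsilon$ of $(0,1)$ with probability tending to one. For small $\varepsilon$, (\ref{KL}) then gives $D(T_i,\xi_3)\le D(T_i,\xi_k)$ for all $i$, $k$ and $\theta\in\mathcal N$. So $F(\theta)\le\sum_i\log f(\X_i|\xi_3)$. Lemma \ref{gauss}, applied to the pooled $np$ coordinates, bounds this by $F(\theta^*)+O_P(1)$ uniformly in $\xi_3$.

\emph{The bound on $\mathcal N$ in case (b).} Here
\begin{equation}\label{tails}
h^*(x)\ge ce^{-x^2/2+0.73|x|}\quad(x\in\R),\qquad h^*(x)\le Ce^{-x^2/2+0.73x}\quad(x\ge0).
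\end{equation}
We have the identity
\begin{align*}
h(\cdot|\theta)-h^*&=\sum_{k\ne1}(\alpha_k-\alpha_k^*)\big[f(\cdot|\xi_k)-f(\cdot|\xi_1)\big]\\
&\quad+\sum_{k\in K^*}\alpha_k^*(\xi_k-\xi_k^*)\cdot\int_0^1\nabla_\xi f\big(\cdot|\xi_k^*+t(\xi_k-\xi_k^*)\big)\,dt.
\end{align*}
Write the right side as $(\eta\cdot\psi_{\bxi})h^*$, where $\eta\in\R^{12}$ lists the differences $\alpha_k-\alpha_k^*$ $(k\ne1)$ and $\xi_k-\xi_k^*$ $(k\in K^*)$. The vector function $\psi_{\bxi}$ has mean zero under $h^*$. On $\mathcal N$, the component densities and their first two parameter derivatives are bounded by $C(1+x^4)e^{-x^2/4+|x|/20}$. By (\ref{tails}), the square of this bound divided by $h^*$ is integrable. So (F3) gives $\sup_{\mathcal N}|\sum_i\psi_{\bxi}(\X_i)|=O_P(\sqrt n)$.

When $\xi_k=\xi_k^*$ for all $k\in K^*$ and $|\mu_3|\le0.1$, the coordinates of $\psi_{\bxi}$ are linearly independent. Indeed, a linear relation is a vanishing sum of polynomials times five distinct normal densities. Letting $x\to\infty$ shows that all five polynomials vanish. The relation is then trivial, since $f$, $\partial_\mu f$ and $\partial_vf$ contribute degrees $0$, $1$ and $2$. Thus, for each unit vector $u$, the centred function $u\cdot\psi_{\bxi}$ has a nonzero negative part. By continuity and compactness, for small $\varepsilon$ we have $E(u\cdot\psi_{\bxi}(\X_1))_-^2\ge3c$ for all $\theta\in\mathcal N$ and all unit $u$.

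Following Gassiat \cite{Gassiat}, we use $\log(1+y)\le y-\frac12y_-^2$ for $y>-1$. Together with (F2), this shows that, with probability tending to one and uniformly on $\mathcal N$,
\[
F(\theta)-F(\theta^*)\le\sqrt n\,|\eta|\,O_P(1)-cn|\eta|^2\le O_P(1).
\]

\emph{Divergence of $\Lambda$.} We follow Hartigan \cite{Hartigan}. In case (a), put $\xi(t)=(t/\sqrt p,1)$ for $t\in(0,\infty)$. In case (b), put $\xi(t)=(2,t)$ for $t\in[1,2)$. Each $\xi(t)$ is admissible for large $n$. The ratios $g_t=f(\X_1|\xi(t))/h^*(\X_1)$ have mean one and finite positive variance, and their joint law does not depend on $n$.

For fixed $s$, the correlation of $g_s$ and $g_t$ tends to zero as $t$ approaches the right end of its range. In case (a), this holds because the covariance is $e^{st}-1$. In case (b), (\ref{tails}) shows that $Eg_sg_t$ stays bounded, since $1/s+1/2>1$. On the other hand $Eg_t^2\to\infty$ by Fatou's lemma, since $f(x|(2,2))^2/h^*(x)\ge ce^{1.27x}$ for $x\ge0$. So for any $M$ we can choose $t_1,\dots,t_M$ with arbitrarily small pairwise correlations.

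Fix $t$, let $\sigma^2$ be the variance of $g_t$, and put
\[
Y_i=\frac1\sigma\Big(\frac{f(\X_i|\xi(t))}{h^*(\X_i)}-1\Big),\qquad W_t=\frac1{\sqrt n}\sum_{i=1}^nY_i.
\]
Starting from $\theta^*$, give an absent state the parameter $\xi(t)$ and the weight $w=(W_t)_+/(\sigma\sqrt n)=o_P(1)$, and multiply the other weights by $1-w$. Since $\max_i|Y_i|=o_P(\sqrt n)$ and $n^{-1}\sum_iY_i^2\pto1$, the gain in $F$ is
\[
\sum_{i=1}^n\log\Big(1+\frac{(W_t)_+Y_i}{\sqrt n}\Big)=\frac12(W_t)_+^2+o_P(1).
\]
Hence $\Lambda\ge\frac12\max_{r\le M}(W_{t_r})_+^2-o_P(1)$. Apply the multivariate central limit theorem and then let the correlations tend to zero. For every $A>0$ this gives $\limsup_nP(\Lambda\le A)\le\Phi(\sqrt{2A})^M$, where $\Phi$ is the standard normal distribution function. Letting $M\to\infty$ completes the proof of (\ref{two}).
\end{proof}

\end{document}
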